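\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dd}{\mathrm d}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QB}{\mathrm{QBIC}}
\allowdisplaybreaks

\title[QBIC of high-dimensional SEM]{QBIC of SEM for diffusion processes with more variables than observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
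\begin{document}

\begin{abstract}
Kusano and Uchida expanded the marginal quasi-log likelihood of a structural equation model (SEM) for diffusion processes with error $o_p(1)$, for a fixed number $p$ of observed variables. We let the number of indicators grow with the sample size $n$ and prove an expansion with error $o_p(1)$ whenever $p=o(n^2)$. Only the prior term changes: it becomes an integral of fixed dimension. For priors satisfying a non-degeneracy condition, the original expansion holds if and only if $p=o(\sqrt n)$. The criterion $\QB_2$ stays consistent for $p=o(n^2)$. In contrast, the marginal quasi-likelihood itself and $\QB_1$ can lose consistency, at sharp thresholds of order $\sqrt{n\log n}$ and $\sqrt n\log n$.
\end{abstract}
\maketitle

\section{Introduction}

We study Bayesian model comparison in structural equation modeling (SEM) for diffusion processes with a growing number of observed variables. We begin with the data-generating model, which consists of a \emph{core} of fixed size and $K$ growing \emph{panels} of indicators. The core has a $p_0$-dimensional observable process $X_{0,t}$ and latent factors $f_t=(f_{1,t},\dots,f_{K,t})$, where $f_{a,t}\in\RR^{k_a}$ and
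\[
\dd (X_{0,t}^\top,f_t^\top)^\top=\mu_{0,t}\dd t+\Omega_0^{1/2}\dd W_{0,t}.
\]
The set $\{1,\dots,N\}$ is partitioned into panels $J_1,\dots,J_K$ of sizes $N_1,\dots,N_K$. For $j\in J_a$ we observe the scalar process
\[
X_{j,t}=\lambda_{j,0}^\top f_{a,t}+e_{j,t},\qquad \dd e_{j,t}=\mu_{j,t}\dd t+\psi_{j,0}^{1/2}\dd W_{j,t}.
\]
Here $W_0,\dots,W_N$ are independent standard Wiener processes on a common stochastic basis, and the drifts are unknown progressively measurable processes. The process $X=(X_0,\dots,X_N)$ has dimension $p=p_0+N$ and is sampled at times $ih_n$, $0\le i\le n$, where $h_n=T/n$. The quantities $T,p_0,K,k_a,\Omega_0$ are fixed, while $N$ and the panels depend on $n$.

A parametric model specifies $\Omega(\gamma)$ in place of $\Omega_0$. The parameter $\gamma$ ranges over a compact convex set $\Gamma\subset\RR^d$, on a neighbourhood of which $\Omega(\cdot)$ is smooth and positive definite. The panel parameters $\tau=(\lambda_j,\psi_j)_{j\le N}$ are free, with $\lambda_j\in\RR^{k_a}$ and $\psi_j\in[\psi_-,\psi_+]\subset(0,\infty)$. Thus $\theta=(\gamma,\tau)$ has dimension $q=d+\sum_aN_a(k_a+1)$. We write $\Sigma(\theta)$ for the implied diffusion matrix of $X$ and $\Sigma_0$ for the true one.

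The core may be any smoothly parametrized SEM of Kusano and Uchida \cite{KU} whose latent factors have a non-singular diffusion matrix. One takes for the $f_a$ disjoint groups of exogenous or of endogenous factors. The whole system is then again an SEM of their form, with $N$ additional indicators.

Let $\HH_n$ be the Gaussian quasi-log likelihood, $\hat\theta$ its maximizer, $\pi$ a prior density and $\cZ_n=\int e^{\HH_n}\pi\,\dd\theta$. For fixed $p$, the main theorem of \cite{KU}, which builds on Eguchi and Masuda \cite{EM}, is
\begin{equation}\label{old}
\log\cZ_n=\HH_n(\hat\theta)+\frac q2\log2\pi-\frac12\log\det\{-\partial_\theta^2\HH_n(\hat\theta)\}+\log\pi(\hat\theta)+o_p(1).
\end{equation}
It leads to two consistent quasi-Bayesian information criteria, $\QB_1$ and $\QB_2$. Later work treats SEM with jumps \cite{KU2} and robust quasi-likelihoods \cite{EM2}. For independent data, singular factor models are studied in \cite{Drton,NH}. The dimension is fixed in these papers. High-frequency factor models are often large, however \cite{AX}, and likelihood estimation of large factor models is well developed \cite{BL}.

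Laplace approximation in growing dimension goes back to Shun and McCullagh \cite{SM}; see also \cite{Ogden,TR}. Katsevich \cite{Kat} justified it for $q^2=o(n)$. The widest general range that we know is due to Katsevich and Katsevich \cite{KK}, who expand the logarithm of the integral when $q^{L+1}=o(n^L)$ for some fixed $L$. That theory requires concentration at the mode and stops short of $q\asymp n$. In factor models the obstruction is real. Ma and Liu \cite{ML} found that independent priors on the loadings distort the posterior scale of the loadings once a factor has about $n$ indicators. It is also known in other models that BIC and Bayes factors can disagree when the dimension grows \cite{BGM}.

We prove that \eqref{old} holds for all $p=o(n^2)$ once $\pi(\hat\theta)$ is replaced by an explicit average of the prior over linear transformations of the estimated loadings. The number of parameters may therefore be much larger than $n$. We then determine when the replacement is needed, and how it affects model selection. The proof introduces the transformations as extra integration variables. This device is borrowed from gauge fixing \cite{FP} and parameter expansion \cite{LW}. We show that it leaves the indicators so weakly coupled that they can be integrated out one at a time.

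Section 2 collects the assumptions and Section 3 states the theorems. An example is worked out in Section 4, and all proofs are in Section 5.

\section{Notation and assumptions}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{\rm op}$ for the operator norm and $\II$ for an identity matrix. The positive constants $c,C$ do not depend on $n$ or $j$. In an expression indexed by $j$, the letter $a$ denotes the panel containing $j$, and is often omitted. For matrices with $n$ rows, put $\ip AB=n^{-1}A^\top B$ and $\|A\|^2=\tr\ip AA$.

Let $Y=(Y_0,y_1,\dots,y_N)$ be the $n\times p$ matrix whose rows are the increments of $X$ divided by $\sqrt{h_n}$. Set
\[
g(\Sigma,S)=-\tfrac12\{\log\det\Sigma+\tr(\Sigma^{-1}S)\},\qquad Q=\ip YY,\qquad \HH_n(\theta)=n\,g(\Sigma(\theta),Q).
\]
A maximizer $\hat\theta=(\hat\gamma,\hat\tau)$ exists because $\HH_n\to-\infty$ as the loadings diverge.

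The group $\cG=\prod_aGL(k_a)$ acts by $r\cdot\tau=(r_a\lambda_j,\psi_j)_j$. Let $\cG_R$ be the set of $r$ with $|r_a|,|r_a^{-1}|\le R$ for all $a$. We identify $r$ with the vector of its entries, and $\dd r$ is Lebesgue measure. For $\vp=(\gamma,r)$ put
\[
\Omega(\vp)=\Diag(\II,r_1,\dots,r_K)^\top\,\Omega(\gamma)\,\Diag(\II,r_1,\dots,r_K).
\]
We use the following conditions.

\begin{enumerate}
\item[\bf{[A]}]
\begin{enumerate}
\item $\mathbf E|\mu_{j,t}|^4\le C$ and $\mathbf E|\mu_{j,t}-\mu_{j,s}|^2\le C|t-s|$ for $0\le j\le N$ and $s,t\in[0,T]$.
\item $N\to\infty$, $N/n^2\to0$ and $N_a\ge cN$ for every $a$.
\item $|\lambda_{j,0}|\le C$, $\psi_-+c\le\psi_{j,0}\le\psi_+-c$ and $\sum_{j\in J_a}\lambda_{j,0}\lambda_{j,0}^\top\ge cN\II$.
\end{enumerate}
\item[\bf{[B]}] The prior is a product of densities, $\pi(\theta)=\pi_0(\gamma)\prod_j\pi_j(\lambda_j,\psi_j)$.
\begin{enumerate}
\item $\pi_0$ is fixed and bounded. It is continuous and positive at the point $\gamma_0$ of [C].
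\item $0<\pi_j(\lambda,\psi)\le Ce^{-c|\lambda|}$, and $\log\pi_j$ is bounded in $C^4$ on each compact set, uniformly in $j$ and $n$.
\end{enumerate}
\item[\bf{[C]}] There is $\gamma_0\in\mathrm{Int}\,\Gamma$ such that, with $\vp_0=(\gamma_0,\II)$:
\begin{enumerate}
\item $\vp_0$ is the unique solution of $\Omega(\vp)=\Omega_0$ in $\Gamma\times\cG$;
\item $\mathbf I=-\partial_\vp^2g(\Omega(\vp),\Omega_0)|_{\vp=\vp_0}$ is positive definite.
\end{enumerate}
\end{enumerate}
We denote by $\mathbf V$ the $(r,r)$ block of $\mathbf I^{-1}$.

\begin{remark}
The drift conditions of \cite{KU}, imposed uniformly in $j$, imply [A](a). Condition [B](b) covers Gaussian priors on the loadings with truncated inverse gamma priors on the variances. Condition [C] holds if the core alone satisfies the identifiability and rank condition [C1] of \cite{KU} and the $(X_0,f_a)$ block of $\Omega_0$ has rank $k_a$ for each $a$. Indeed, the $(X_0,X_0)$ block then determines $\gamma$ and the $(X_0,f_a)$ block determines $r_a$, both globally and to first order.
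\end{remark}

\section{Main results}

Define the Bartlett factor scores $\hat Z_a$ and their realized covariance $\hat s_a$ by
\[
\hat M_a=\sum_{j\in J_a}\frac{\hat\lambda_j\hat\lambda_j^\top}{\hat\psi_j},\qquad
\hat Z_a=\sum_{j\in J_a}\frac{y_j\hat\lambda_j^\top}{\hat\psi_j}\hat M_a^{-1},\qquad \hat s_a=\ip{\hat Z_a}{\hat Z_a}.
\]
Put $\kappa_a=(k_a+2)(k_a+4)/4+1/6$ and
\begin{align*}
B_a(r)&=\sum_{j\in J_a}\bigl\{\II+r_a^\top(\partial_\lambda\log\pi_j)\hat\lambda_j^\top\bigr\},\\
\mathcal C_n(r)&=\sum_{j=1}^N\Bigl[\kappa_a+\frac1{\pi_j}\Bigl\{(k_a+4)\hat\psi_j\partial_\psi\pi_j+\hat\psi_j^2\partial_\psi^2\pi_j+\frac{\hat\psi_j}2\tr\bigl(r_a\hat s_a^{-1}r_a^\top\partial_\lambda^2\pi_j\bigr)\Bigr\}\Bigr]\\
&\qquad-\frac12\sum_{a=1}^K\tr\bigl\{\hat M_a^{-1}B_a(r)^\top\hat s_a^{-1}B_a(r)\bigr\},
\end{align*}
where $\pi_j$ and its derivatives are evaluated at $(r_a\hat\lambda_j,\hat\psi_j)$. The \emph{averaged prior} is
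\begin{equation}\label{sharp}
\pi_n^\sharp=\frac{\displaystyle\int_{\Gamma\times\cG_R}e^{\HH_n(\gamma,r\cdot\hat\tau)}\,\pi(\gamma,r\cdot\hat\tau)\prod_a|\det r_a|^{N_a-k_a}\,e^{\mathcal C_n(r)/n}\,\dd\gamma\,\dd r}{\displaystyle\int_{\Gamma\times\cG_R}e^{\HH_n(\gamma,r\cdot\hat\tau)}\,\dd\gamma\,\dd r}.
\end{equation}
Both integrals have the fixed dimension $d+\sum_ak_a^2$.

\begin{theorem}\label{T1}
Assume [A], [B] and [C], and fix a sufficiently large $R$. With probability tending to one, $-\partial_\theta^2\HH_n(\hat\theta)$ is positive definite, and
\[
\log\cZ_n=\HH_n(\hat\theta)+\frac q2\log2\pi-\frac12\log\det\{-\partial_\theta^2\HH_n(\hat\theta)\}+\log\pi_n^\sharp+o_p(1).
\]
\end{theorem}

Next we measure the error of the fixed-dimensional formula. Let $\mathcal E_n$ be $\log\cZ_n$ minus the four explicit terms in \eqref{old}. Let $\hat B$ be the vector of entries of $(B_a(\II))_a$, and let $B_0$ be the same vector with the true panel parameters in place of $\hat\tau$. Some statements need the following non-degeneracy condition.
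\begin{enumerate}
\item[\bf{[D]}] $B_0/N\to\mathfrak b\ne0$.
\end{enumerate}
If $\lambda_j$ has prior $N(0,v\II)$, independently of $\psi_j$, the $a$-th block of $B_0$ is $N_a\II-v^{-1}\sum_{j\in J_a}\lambda_{j,0}\lambda_{j,0}^\top$. The limit of $B_0/N$ then vanishes only if the prior matches the second moments of the true loadings in every panel.

\begin{theorem}\label{T2}
Assume [A], [B] and [C].
\begin{enumerate}
\item[(i)] If $N=o(n)$, then
\[
\mathcal E_n=(1+o_p(1))\frac{\hat B^\top\mathbf V\hat B}{2n}+o_p(1),\qquad \hat B=B_0+o_p(N).
\]
In particular, \eqref{old} holds when $p=o(\sqrt n)$.
\item[(ii)] If [D] holds and $\liminf N/n>0$, then $\mathcal E_n/N$ is positive and bounded away from $0$ and $\infty$ in probability.
\end{enumerate}
Consequently, under [D], the expansion \eqref{old} holds if and only if $p=o(\sqrt n)$.
\end{theorem}

We now compare finitely many models, indexed by $m$. They share the panels and the priors $\pi_1,\dots,\pi_N$, and differ in their cores $\Omega_m(\gamma)$, $\gamma\in\Gamma_m\subset\RR^{d_m}$. For example, they may postulate different relations among the factors. The criteria of \cite{KU} are
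\begin{align*}
\QB_1^{(m)}&=-2\HH_{m,n}(\hat\theta_m)+\log\det\{-\partial_\theta^2\HH_{m,n}(\hat\theta_m)\},\\
\QB_2^{(m)}&=-2\HH_{m,n}(\hat\theta_m)+q_m\log n,
\end{align*}
where the second is used in place of the first if the matrix is not positive definite. Let $\mathfrak M$ be the set of models satisfying [C]. We suppose that every other candidate is misspecified, meaning that $\Omega_m(\vp)\ne\Omega_0$ for all $\vp$. We also suppose that $d_m$ has a unique minimizer $m^*$ in $\mathfrak M$.

\begin{theorem}\label{T3}
Under [A], $\mathbf P\bigl(\QB_2^{(m^*)}<\QB_2^{(m)}\text{ for all }m\ne m^*\bigr)\to1$.
\end{theorem}

Theorem \ref{T3} requires no nesting. For the last result, say that $m^*$ is nested in $m$ if $\Omega_{m^*}$ is the composition of $\Omega_m$ with an injective affine map $\Gamma_{m^*}\to\Gamma_m$.

\begin{theorem}\label{T4}
Let $m^*$ be nested in $m\in\mathfrak M\setminus\{m^*\}$, and assume [A] and [B] for both models. Put $\nu=d_m-d_{m^*}$ and $\mathbf D=\mathbf V_m-\mathbf V_{m^*}$. Then $\mathbf D\ge0$, and the following hold.
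\begin{enumerate}
\item[(i)] If $N=o(n)$ and [D] holds, then
\[
2\log\frac{\cZ_{m,n}}{\cZ_{m^*,n}}=\frac{N^2}n\mathfrak b^\top\mathbf D\mathfrak b-\nu\log n+o_p\Bigl(\frac{N^2}n+\log n\Bigr).
\]
Suppose further that $\mathfrak b^\top\mathbf D\mathfrak b>0$ and $p^2/(n\log n)\to\varkappa\in[0,\infty]$. Then $\mathbf P(\cZ_{m^*,n}>\cZ_{m,n})$ tends to $1$ if $\varkappa<\nu/\mathfrak b^\top\mathbf D\mathfrak b$, and to $0$ if $\varkappa>\nu/\mathfrak b^\top\mathbf D\mathfrak b$.
\item[(ii)] Let $N_a/N\to\alpha_a$, let $\alpha$ be the vector of entries of $(\alpha_a\II)_a$, and put $\sigma^2=\alpha^\top\mathbf D\alpha$. Then
\[
\QB_1^{(m)}-\QB_1^{(m^*)}=\nu\log n-\frac{2N}{\sqrt n}\zeta_n+O_p(1),\qquad\zeta_n\stackrel d\longrightarrow N(0,\sigma^2).
\]
Suppose further that $\sigma>0$ and $p/(\sqrt n\log n)\to\varkappa\in[0,\infty]$. Then $\mathbf P(\QB_1^{(m^*)}<\QB_1^{(m)})$ tends to the standard normal distribution function at $\nu/(2\sigma\varkappa)$. This limit is $1$ only for $\varkappa=0$, and is $1/2$ for $\varkappa=\infty$.
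\end{enumerate}
\end{theorem}

\begin{remark}
The proofs use the panel structure: the added indicators have diagonal unique variances, and different panels measure disjoint groups of factors. We do not treat arbitrary growing loading patterns, and we do not claim that the range $p=o(n^2)$ in Theorems \ref{T1} and \ref{T3} is maximal.
\end{remark}

\section{Example}

We show by exact calculation that both thresholds of Theorem \ref{T4} occur.

\subsection{True model}
We use the structural equations from the experiments in \cite{KU}:
\[
\eta_1=3\xi+\zeta_1,\qquad\eta_2=2\xi+\zeta_2.
\]
The core has three observed coordinates,
\[
X_0^{(1)}=\xi+\delta_1,\qquad X_0^{(2)}=\eta_1+\delta_2,\qquad X_0^{(3)}=\eta_2+\delta_3.
\]
The processes $\xi,\zeta_1,\zeta_2,\delta_1,\delta_2,\delta_3$ are independent Ornstein--Uhlenbeck processes with diffusion variances $9,9,1,4,25,1$. Each of $\xi,\eta_1,\eta_2$ has a panel of $N/3$ indicators with true loading $2$.

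\subsection{Parametric models}
In Model 1 the two structural coefficients and the six variances are free, so $d_1=8$. Model 2 adds a free loading of $X_0^{(2)}$ on $\eta_2$, so $d_2=9$. Both are correct, and $m^*=1$. The panel loadings have independent $N(0,1)$ priors, which gives $\mathfrak b=-(1,1,1)^\top$.

The Gaussian model with covariance $\Omega_m(\vp)$ factorizes into the law of $(r_1\xi,r_2\eta_1,r_3\eta_2)$ and three linear regressions, with locally separate parameters. In the $a$-th regression, the coefficient of the $a$-th rescaled factor is $1/r_a$. Hence [C] holds and $\mathbf V_m$ is diagonal. The variances of $\eta_1,\eta_2$ are $90,37$ and their covariance is $54$, so the conditional variance of $\eta_1$ given $\eta_2$ is $414/37$. Therefore
\[
\mathbf V_1=\Diag\Bigl(\frac49,\frac{25}{90},\frac1{37}\Bigr),\qquad\mathbf V_2=\Diag\Bigl(\frac49,\frac{925}{414},\frac1{37}\Bigr),\qquad\mathbf D=\Diag\Bigl(0,\frac{45}{23},0\Bigr).
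\]

\subsection{Behaviour of the criteria}
For $p=o(n)$, the posterior probability of Model 1 tends to one if $\lim p^2/(n\log n)<23/45$, and to zero if the limit is larger. Since $\sigma^2=5/23$, the criterion $\QB_1$ is consistent exactly when $p=o(\sqrt n\log n)$. The criterion $\QB_2$ selects Model 1 throughout the range $p=o(n^2)$.

\section{Proof}

Throughout, $k=\sum_ak_a$ and
\[
\ve^2=N^{-1}+n^{-1}.
\]
Thus $nN\ve^2=n+N$, and [A](b) gives $N\ve^4\to0$.

Let $F=(F_1,\dots,F_K)$ and $\mathbf e=(e_1,\dots,e_N)$ be the matrices of increments of the latent processes, scaled as in $Y$. Then $y_j=F_a\lambda_{j,0}+e_j$. Put $\Xi=(Y_0,F)$ and $S_0=\ip\Xi\Xi$. Superscripts $W$ and $D$ denote the Wiener and drift parts.

\begin{lemma}\label{L1}
Under [A] the following hold.
\begin{enumerate}
\item[(i)] $\max_j\{|\ip\Xi{e_j}|+|\|e_j\|^2-\psi_{j,0}|\}=o_p(1)$.
\item[(ii)] The matrices $\ip{\mathbf e}{\mathbf e}-\Diag(\psi_{j,0})$ and $\Sigma_0^{-1/2}Q\Sigma_0^{-1/2}-\II$ have operator norm $O_p(\sqrt{N/n}+N/n)$.
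\item[(iii)] $N^{-1}\sum_j|\ip\Xi{e_j}|^2=O_p(n^{-1})$. For uniformly bounded non-random $v_j$, $N^{-1}\sum_jv_j\ip\Xi{e_j}=o_p(n^{-1/2})$.
\item[(iv)] $S_0=\ip{\Xi^W}{\Xi^W}+o_p(n^{-1/2})$. In particular, $S_0=\Omega_0+O_p(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|e_j^D\|^2\le n^{-1}\int_0^T\mu_{j,t}^2\dd t$. Thus $\mathbf E\|e_j^D\|^4\le Cn^{-2}$, and the same holds for $\Xi^D$. As $N=o(n^2)$, a union bound gives $\max_j\|e_j^D\|=o_p(1)$. Exponential tail bounds for the Wiener parts now give (i).

For an $n\times p$ standard Gaussian matrix $G$ one has $|\ip GG-\II|_{\rm op}=O_p(\sqrt{p/n}+p/n)$; see \cite{DS}. Since $\|\mathbf e^D\|^2+\|Y^D\|^2=O_p(N/n)$ and $\Sigma_0\ge c\II$, we get (ii).

The first part of (iii) follows from
\[
|\ip\Xi{e_j}|\le|\ip{\Xi^W}{e_j^W}|+\|\Xi^D\|\,\|e_j^W\|+\|\Xi\|\,\|e_j^D\|.
\]
For the second, put $\bar e=N^{-1}\sum v_je_j$. Then $\ip{\Xi^W}{\bar e^W}=O_p((nN)^{-1/2})$ and $\ip{\Xi^D}{\bar e}=O_p(\ve n^{-1/2})$. In $\ip{\Xi^W}{\bar e^D}$, freeze the drift at the left end of each sampling interval. The result is a martingale sum of $L^2$ norm $O(\sqrt n\,h_n^{3/2})$, and by [A](a) the error has $L^1$ norm $O(nh_n^2)$. Both are $O(1/n)$. The same argument applies to $\ip{\Xi^W}{\Xi^D}$ and proves (iv).
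\end{proof}

From now on we work on events of probability arbitrarily close to one on which the $O_p$ bounds of Lemma \ref{L1} hold with a fixed constant and the $o_p$ terms are controlled by a fixed null sequence. Part (iii) will be needed for finitely many weight sequences only. Constants may depend on these events, and $n$ is taken large.

Regress $y_j$ on $F_a$ by setting
\[
s_a=\ip{F_a}{F_a},\qquad\beta_j^*=s_a^{-1}\ip{F_a}{y_j},\qquad y_j^\perp=y_j-F_a\beta_j^*,\qquad\psi_j^*=\|y_j^\perp\|^2.
\]
By Lemma \ref{L1}(i), $\max_j(|\beta_j^*-\lambda_{j,0}|+|\psi_j^*-\psi_{j,0}|)\to0$.

We encode a loading $\beta_j$ and a variance $\psi_j$ by the \emph{natural coordinates} $u_j=(b_j,\omega_j)=(\beta_j/\psi_j,1/\psi_j)$. The group acts by $r\cdot u=(r_ab_j,\omega_j)_j$. Let $u^\theta$ be the natural coordinates of the panel part of $\theta$, and $u^*$ those of $(\beta_j^*,\psi_j^*)_j$. For each panel define
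\[
M=\sum_{j\in J_a}\frac{b_jb_j^\top}{\omega_j},\quad L=\sum_{j\in J_a}\beta_j^*b_j^\top,\quad P=\sum_{j\in J_a}y_j^\perp b_j^\top,\quad x=LM^{-1},\quad\bar M=xMx^\top .
\]
We have $x(r\cdot u)=x(u)r^{-1}$. So, if $L$ is invertible, $\bar u=x\cdot u$ is the unique point of the orbit of $u$ with $x(\bar u)=\II$, and $M(\bar u)=\bar M$. Note that $x(u^*)=\II$. Since $y_j^\perp$ is the projection of $e_j$ orthogonal to $F_a$, Lemma \ref{L1}(ii) gives
\begin{equation}\label{Pbound}
\ip PP\le CN\ve^2\sum_{j\in J_a}b_jb_j^\top.
\end{equation}
Finally, let
\begin{align*}
l_j(u_j)&=-\frac12\Bigl\{\log\psi_j+\frac{\psi_j^*+(\beta_j-\beta_j^*)^\top s(\beta_j-\beta_j^*)}{\psi_j}\Bigr\}\\
&=\frac12\Bigl\{\log\omega_j-\omega_j\|y_j\|^2+2b_j^\top s\beta_j^*-\frac{b_j^\top sb_j}{\omega_j}\Bigr\}.
\end{align*}
The first form shows that $l_j(u_j^*)-l_j(u_j)\ge c|u_j-u_j^*|^2$ everywhere. The second shows that $-\nabla^2l_j\ge c\II$ on bounded sets.

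\begin{lemma}\label{L2}
For $\vp=(\gamma,\rho)\in\Gamma\times\cG$ and $u$ with all $L_a$ invertible, let $\theta(\vp,u)$ have core parameter $\gamma$ and natural coordinates $\rho x\cdot u$. Put
\[
w_a=\sqrt n\,s_a^{1/2}(\II-x_a^{-1})\bar M_a^{1/2}\in\RR^{k_a\times k_a}.
\]
Then $(\vp,u)\mapsto(\theta,w)$ is a diffeomorphism onto a set of full measure, with Jacobian
\[
\cJ(\vp,u)=\prod_a\det(ns_a\bar M_a)^{k_a/2}|\det(\rho_ax_a)|^{N_a-k_a}\prod_j\psi_j^{k_a+2}.
\]
Moreover, $\KK(\vp,u):=\HH_n(\theta)-|w|^2/2$ satisfies
\begin{equation}\label{K}
\KK(\vp,u)=n\sum_jl_j(u_j)+\Delta(u)+nG(\vp,u),
\end{equation}
where
\begin{gather*}
\Delta=\frac n2\sum_a\bigl\{\tr(M_a^{-1}\ip{P_a}{P_a})-\log\det\bar M_a\bigr\},\qquad G=g(\Omega(\vp)+\Upsilon,S),\\
\Upsilon=\Diag(0,\bar M_1^{-1},\dots,\bar M_K^{-1}),\qquad S=\ip{(Y_0,\bar Z)}{(Y_0,\bar Z)},\qquad\bar Z_a=F_a+P_aL_a^{-1}.
\end{gather*}
In particular, with $k'=\sum_ak_a^2$,
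\begin{equation}\label{Z}
\cZ_n=(2\pi)^{-k'/2}\int e^{\KK(\vp,u)}\pi(\theta(\vp,u))\cJ(\vp,u)\,\dd\vp\,\dd u.
\end{equation}
\end{lemma}

\begin{proof}
The parameter $\theta$ determines $\rho=x(u^\theta)^{-1}$, $\bar u$ and $\bar M$. Then $w$ determines $t=x^{-1}$, and $u=t\cdot\bar u$. This inverts the map outside the null set where $L(u^\theta)$ or $t$ is singular.

To find the Jacobian, fix the $\omega_j$, put $r=\rho x$, and in each panel compose
\[
(\rho,b)\mapsto(r,b)\mapsto(r,b^\theta)\mapsto(t,b^\theta)\mapsto(w,b^\theta).
\]
In the third step $t=r^{-1}\rho$, with $\rho$ a function of $b^\theta$. The four Jacobians are $|\det x|^{k_a}$, $|\det r|^{N_a}$, $|\det r|^{-2k_a}|\det\rho|^{k_a}$ and $\det(ns\bar M)^{k_a/2}$. Passing from natural coordinates to $(\lambda_j,\psi_j)$ contributes $\psi_j^{k_a+2}$.

Next let $\theta$ have natural coordinates $r\cdot u$, where $r$ is arbitrary and the $M_a$ are invertible. Put $Z_a=\sum_{j\in J_a}y_jb_j^\top M_a^{-1}=(F_aL_a+P_a)M_a^{-1}$. Completing the square in the latent factors and integrating them out gives
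\begin{equation}\label{H}
\begin{split}
\HH_n(\theta)={}&\frac n2\sum_j(\log\omega_j-\omega_j\|y_j\|^2)+\frac n2\sum_a\bigl\{\tr(M\ip ZZ)-\log\det M\bigr\}\\
&+n\,g\bigl(\Omega(\gamma,r)+\Diag(0,M_1^{-1},\dots,M_K^{-1}),\ip{(Y_0,Z)}{(Y_0,Z)}\bigr).
\end{split}
\end{equation}
The term $\tr(M\ip ZZ)=\tr(s\bar M)+\tr(M^{-1}\ip PP)$ is constant on orbits. Apply \eqref{H} with $(\rho,\bar u)$ in place of $(r,u)$, so that $Z$ becomes $\bar Z$. Subtracting
\[
\tfrac12|w_a|^2=\tfrac n2\tr\{s(\bar M-2L+M)\}
\]
for each $a$ gives \eqref{K}. Integration over $w$ gives \eqref{Z}.
\end{proof}

We call the normalized integrand in \eqref{Z} the \emph{extended posterior}. Under it, $w$ is standard Gaussian and independent of $\theta$. For $\delta=(\delta_j)_{j\le N}$ put $\|\delta\|_m=(N^{-1}\sum_j|\delta_j|^m)^{1/m}$, and define
\[
U_1=\{\|u-u^*\|_2\le\eta\},\qquad U=\{\max_j|u_j-u_j^*|\le\eta\},\qquad\Phi=\Gamma\times\cG_R.
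\]
By [A](c) we can fix $\eta>0$ so small that $U$ is interior to the parameter space and the following hold on $U_1$: the matrices $M/N$, $L/N$ and their inverses are bounded, and
\begin{equation}\label{spread}
\sum_{j\in J_a}|r_a\beta_j|\ge cN|r_a|\qquad\text{for all }r_a.
\end{equation}
For \eqref{spread}, note that $cN|r_a|^2\le\sum|r_a\beta_j^*|^2\le C|r_a|\sum|r_a\beta_j^*|$, while $\sum|\beta_j-\beta_j^*|\le C\eta N$. By \eqref{Pbound} we also have, on $U_1$,
\begin{equation}\label{onU1}
\|P\|\le CN\ve,\quad S=S_0+O(\ve),\quad\Upsilon=O(N^{-1}),\quad\Delta=-\frac{nk}2\log N+O(n+N).
\end{equation}

\begin{lemma}\label{L3}
Assume [A], [B] and [C]. For large $R$, the extended posterior probability of $\Phi\times U$ tends to one. The point $(\hat\theta,0)$ corresponds to a maximizer $(\hat\vp,\hat u)$ of $\KK$, with $\hat\vp=(\hat\gamma,\hat\rho)$, and
\[
x(\hat u)=\II,\qquad\max_j|\hat u_j-u_j^*|\to0,\qquad\hat\vp\to\vp_0,\qquad-\partial_\vp^2G(\hat\vp,\hat u)\to\mathbf I.
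\]
Furthermore,
\begin{equation}\label{quad}
c|\vp-\hat\vp|^2\le G(\hat\vp,\hat u)-G(\vp,\hat u)\le C|\vp-\hat\vp|^2\qquad(\vp\in\Phi).
\end{equation}
The statements about the maximizer do not need [B], and $(\hat\vp,\hat u)\in\Phi\times U_1$ holds under [A] alone.
\end{lemma}

\begin{proof}
Put $l^*=\sum_jl_j(u_j^*)$ and $\mathfrak z_n=e^{nl^*}N^{-nk/2}n^{-(q-d)/2}$. Restrict \eqref{Z} to $\vp$ near $\vp_0$ and $\max_j|u_j-u_j^*|\le n^{-1/2}$. Using \eqref{onU1}, we obtain
\begin{equation}\label{lower}
\cZ_n\ge\mathfrak z_ne^{-C(n+N)}.
\end{equation}
Evaluating $\KK$ at $u^*$ and any fixed $\vp$ gives $\HH_n(\hat\theta)\ge nl^*-Cn\log N$.

\emph{Step 1: restriction to $U_1$.} Use \eqref{H} with $r=\II$ and $u=u^\theta$. We have \eqref{Pbound} and
\[
\det\{\Omega(\gamma)+\Diag(0,M_1^{-1},\dots,M_K^{-1})\}\ge c\prod_a\det M_a^{-1}.
\]
Hence $\HH_n(\theta)\le n\sum_jl_j(\bar u_j)+C(n+N)$, where $\bar u=x\cdot u$ even if $x$ is singular. Therefore
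\begin{equation}\label{far}
\HH_n(\theta)\le nl^*-cnN\qquad\text{if }\|\bar u-u^*\|_2>\eta/2.
\end{equation}
This includes the case of singular $L$ and invertible $M$, because $\bar M$ is then singular. If $M$ is singular, so is $L$, and an arbitrarily small change of the $b_j$ makes $M$ invertible without changing $L$. Thus the bound in \eqref{far} holds there too, by continuity.

Since $n\log N+N\log n=o(nN)$, all these $\theta$ have vanishing posterior mass by \eqref{lower}, and $\hat\theta$ is not among them. For the remaining $\theta$ we have $u=t\cdot\bar u$ with $|t-\II|\le C|w|/\sqrt{nN}$. So $U_1$ has probability tending to one and contains $\hat u$.

\emph{Step 2: restriction to $\Phi$.} On $U_1$ use $r=\rho x$ as a variable in place of $\rho$. Both $x$ and $x^{-1}$ are bounded. Since $S\ge c\II$, we have $G\le-\frac12\sum_i(\log\chi_i+c/\chi_i)$, where $\chi_i$ are the eigenvalues of $\Omega(\vp)+\Upsilon$. If $r\notin\cG_R$, some $\chi_i$ is at least $cR^2$ or at most $C(R^{-2}+N^{-1})$. Given $A>0$, it follows that $G\le-A$ outside $\cG_R$ when $R$ and $n$ are large. In particular, $\hat\rho$ stays in a compact subset of $\cG$.

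By [B] and \eqref{spread},
\begin{equation}\label{tail}
\prod_j\pi_j(r\beta_j,\psi_j)\prod_a|\det r_a|^{N_a-k_a}\le C^N\prod_a\bigl(|\det r_a|e^{-c|r_a|}\bigr)^{N_a-k_a}e^{-c|r_a|}.
\end{equation}
The function $|\det r_a|e^{-c|r_a|}$ is bounded and tends to zero outside compact subsets of $GL(k_a)$. So the integral of \eqref{tail} over $r\notin\cG_R$ is at most $e^{-AN}$ for large $R$. Also $\int\exp(n\sum l_j)\dd u\le C^Ne^{nl^*}n^{-(q-d)/2}$. The region $u\in U_1$, $r\notin\cG_R$ therefore contributes at most $\mathfrak z_ne^{(C-A)(n+N)}$ to $\cZ_n$. For large $A$ this is negligible by \eqref{lower}.

\emph{Step 3: restriction to $U$.} Fix $\eta'>0$, $\gamma$ and $r\in\cG_R$. Let $u\in U_1$ satisfy $z:=|u_j-u_j^*|\ge\eta'$. Replace $u_j$ by any point within $n^{-1/2}$ of $u_j^*$; the new vector is still in $U_1$. This changes $M$ by $O(1+z^2)$, and $L$ and $P$ by $O(1+z)$. By \eqref{onU1}, it changes $\Delta+nG$ by $O(n\ve(1+z^2))$. It increases $nl_j$ by at least $cnz^2-C$. Hence $\KK$ increases by at least $c'nz^2$.

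As $r$ is held fixed, no prior factor other than $\pi_j$ changes. So the product of the factors multiplying $e^\KK$ decreases at most by a constant factor. Integrating over the old and the new value of $u_j$ shows that $\{|u_j-u_j^*|\ge\eta'\}$ has probability at most $e^{-cn}$ within the region left by Steps 1 and 2. Now sum over $j$. The same comparison gives $\max_j|\hat u_j-u_j^*|<\eta'$.

Finally, $G(\cdot,\hat u)\to g(\Omega(\cdot),\Omega_0)$ in $C^2(\Phi)$ by \eqref{onU1}. By [C] the limit has a unique, non-degenerate, interior maximum at $\vp_0$. The remaining assertions follow.
\end{proof}

We next quantify the coupling between indicators. For a function $v$ on $U$, possibly matrix-valued, write $v\in\cS(\ell)$ if $|v|\le C\ell$ and
\[
|\nabla^mv(u)[\delta^1,\dots,\delta^m]|\le C\ell\prod_{i=1}^m\|\delta^i\|_{\max(m,2)}\qquad(u\in U,\ 1\le m\le4).
\]
For values with $n$ rows, the norm $\|\cdot\|$ is used on the left. For scalar $v$ this implies
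\begin{equation}\label{euclid}
|\nabla v|\le C\ell/\sqrt N,\qquad|\nabla^2v|_{\rm op}+|\nabla^3v|_{\rm op}\le C\ell/N.
\end{equation}
The norms $\|\cdot\|_m$ increase with $m$, so $\cS(1)$ is closed under products and under composition with functions having bounded derivatives. H\"older's inequality gives $M/N,L/N\in\cS(1)$. Since $P$ is linear in $u$, \eqref{Pbound} gives $P/N\in\cS(\ve)$. Hence $S-S_0\in\cS(\ve)$, $\Upsilon\in\cS(1/N)$, and
\begin{equation}\label{sizes}
\Delta+\frac{nk}2\log N\in\cS(n+N),\qquad\partial_\vp^i\{G(\vp,\cdot)-g(\Omega(\vp),S_0)\}\in\cS(\ve)\quad(i=0,1),
\end{equation}
uniformly on $\Phi$. In particular, $|\nabla_u^2(\Delta+nG)|_{\rm op}\le Cn\ve^2$, so that
\begin{equation}\label{concave}
-\nabla_u^2\KK\ge cn\II\quad\text{on }\Phi\times U.
\end{equation}

Let $\hat l_j$ be $l_j$ minus its tangent plane at $\hat u_j$, and put $D_j=-\nabla^2l_j(\hat u_j)$. For a function $A_j$ of $u_j$, let $\mathfrak c_j(A_j)$ be the coefficient of $1/n$ in the fixed-dimensional Laplace expansion of $\log\int e^{n\hat l_j+A_j}\dd u_j$. It is a polynomial in $\nabla A_j(\hat u_j)$, with uniformly bounded coefficients, plus $\frac12\tr\{D_j^{-1}\nabla^2A_j(\hat u_j)\}$.

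\begin{lemma}\label{L4}
Let $A\in\cS(N)$, up to an additive constant, and suppose $\max_j|\nabla_jA(\hat u)|\le C$. Let $A_j$ be $A$ as a function of $u_j$, with the other blocks fixed at $\hat u$. Let $E\in\cS(n\ve z)$, where $0\le z\le C$ and $E(\hat u)=0$. Then
\begin{align*}
\log\int_Ue^{\KK(\hat\vp,u)+A(u)+E(u)}\dd u={}&\HH_n(\hat\theta)+A(\hat u)+\frac{q-d}2\log2\pi-\frac12\log\det\{-\nabla_u^2\KK(\hat\vp,\hat u)\}\\
&+\frac1n\sum_j\mathfrak c_j(A_j)+O\Bigl(N\ve^4+\ve z+\frac{n\ve^2z^2}N\Bigr).
\end{align*}
\end{lemma}

\begin{proof}
Write $\delta=u-\hat u$ and $\tilde\Delta=\Delta+nG(\hat\vp,\cdot)$. Let $v$ be $\tilde\Delta+A$ minus its tangent plane at $\hat u$, plus $E$. Then $v\in\cS(n+N)$, $v(\hat u)=0$ and $\nabla v(\hat u)=\nabla E(\hat u)$. Since $\nabla_u\KK(\hat\vp,\hat u)=0$, the exponent equals
\[
\HH_n(\hat\theta)+A(\hat u)+\sum_j\{n\hat l_j(u_j)+\nabla_jA(\hat u)^\top\delta_j\}+v(u).
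\]
For $t\in[0,1]$, let $\ell_t$ be this expression with $tv$ in place of $v$. Let $\mathrm E_t$ and $\Var_t$ refer to the density proportional to $e^{\ell_t}$ on $U$. Then
\begin{equation}\label{interp}
\log\int_Ue^{\ell_1}=\log\int_Ue^{\ell_0}+\mathrm E_0v+\int_0^1(1-t)\Var_t(v)\,\dd t.
\end{equation}
We repeatedly use $(n+N)/n^2\le N\ve^4$.

\emph{The variance.} By \eqref{euclid}, $-\nabla^2\ell_t\ge cn\II$. The set $U$ is convex and contains $\hat u$, so the divergence theorem gives $q-d+\mathrm E_t[\delta^\top\nabla\ell_t]\ge0$. Also $\delta^\top\nabla\ell_t(u)\le\delta^\top\nabla\ell_t(\hat u)-cn|\delta|^2$. Therefore
\[
\mathrm E_t|\delta|^2\le C\Bigl(\frac Nn+\frac{|\nabla\ell_t(\hat u)|^2}{n^2}\Bigr)\le C\Bigl(\frac Nn+\frac{\ve^2z^2}N\Bigr).
\]
The Brascamp--Lieb inequality \cite{BrL} states that $\Var(v)\le\chi^{-1}\mathrm E|\nabla v|^2$ for a density $e^\ell$ on a convex set with $-\nabla^2\ell\ge\chi\II$. As $|\nabla v|\le Cn\ve z/\sqrt N+Cn\ve^2|\delta|$, it yields
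\[
\Var_t(v)\le C(n\ve^2z^2/N+N\ve^4).
\]

\emph{The mean.} Under $\mathrm E_0$ the blocks $\delta_j$ are independent. Put $m=\mathrm E_0\delta$ and $\tilde\delta=\delta-m$. The fixed-dimensional Laplace method gives, uniformly in $j$,
\[
m_j=O(n^{-1}),\qquad\mathrm E_0\tilde\delta_j\tilde\delta_j^\top=n^{-1}D_j^{-1}+O(n^{-2}),\qquad|\mathrm E_0\tilde\delta_j^{\otimes3}|+\mathrm E_0|\delta_j|^4=O(n^{-2}).
\]
Expand $v$ at $\hat u$ to third order. The remainder has mean at most $C(n+N)\mathrm E_0\|\delta\|_4^4=O((n+N)/n^2)$.

In the cubic term substitute $\delta=\tilde\delta+m$. The terms containing $m$ have mean at most $C(n+N)\|m\|_3\mathrm E_0(\|\tilde\delta\|_3+\|m\|_3)^2$, which is of the same order. By independence, only the $N$ diagonal blocks contribute to the mean of $\nabla^3v[\tilde\delta,\tilde\delta,\tilde\delta]$, and each contributes $O((n+N)/(Nn^2))$.

The linear term has mean $\nabla E(\hat u)^\top m=O(\ve z)$. In the quadratic term, $\nabla^2v[m,m]=O((n+N)/n^2)$ and $|\nabla_j^2E|\le Cn\ve z/N$. Altogether,
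\[
\mathrm E_0v=\frac1{2n}\sum_j\tr\{D_j^{-1}\nabla_j^2(\tilde\Delta+A)(\hat u)\}+O(N\ve^4+\ve z).
\]

\emph{The determinant.} The integral of $e^{\ell_0}$ is a product of $N$ Laplace integrals of fixed dimension. Expand each with relative error $O(n^{-2})$. Their $1/n$ terms and the $A$ part of $\mathrm E_0v$ add up to $n^{-1}\sum_j\mathfrak c_j(A_j)$. Moreover, $-\nabla_u^2\KK=n\Diag(D_j)-\nabla^2\tilde\Delta$ at $(\hat\vp,\hat u)$, and $|\nabla^2\tilde\Delta|_{\rm op}\le Cn\ve^2$. Hence
\[
-\frac12\log\det(-\nabla_u^2\KK)=-\frac12\sum_j\log\det(nD_j)+\frac1{2n}\sum_j\tr(D_j^{-1}\nabla_j^2\tilde\Delta)+O(N\ve^4).
\]
Substitution in \eqref{interp} finishes the proof.
\end{proof}

\begin{lemma}\label{L5}
For $\vp=(\gamma,\rho)\in\Phi$, the function
\[
A(u)=\sum_j\log\pi_j(\rho x\beta_j,\psi_j)+\log\cJ(\vp,u)
\]
satisfies the assumptions of Lemma \ref{L4}. Uniformly on $\Phi$,
\[
\sum_j\mathfrak c_j(A_j)=\mathcal C_n(\rho\hat\rho^{-1})+O(N\ve^2).
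\]
\end{lemma}

\begin{proof}
We have $x\in\cS(1)$, and the first two derivatives of $x$ in a single block $u_j$ are $O(1/N)$. The assumptions of Lemma \ref{L4} follow from [B](b), the chain rule and H\"older's inequality.

Let $(\hat\beta_j,\hat\psi_j)$ correspond to $\hat u_j$, so that $\hat\lambda_j=\hat\rho\hat\beta_j$. In a given panel put
\[
M^\circ=M(\hat u),\qquad B^\circ=\sum_{j\in J_a}\{\II+\rho^\top\partial_\lambda\log\pi_j(\rho\hat\beta_j,\hat\psi_j)\hat\beta_j^\top\},\qquad\Lambda=B^\circ(M^\circ)^{-1}.
\]
The matrix $B^\circ$ is the gradient at $x=\II$ of $\sum_j\log\{\pi_j(\rho x\hat\beta_j,\hat\psi_j)\det x\}$, and $\Lambda=O(1)$. Furthermore,
\[
x-\II=\sum_{j\in J_a}\psi_j^{-1}(\beta_j^*-\beta_j)\beta_j^\top M^{-1},
\]
and this vanishes at $\hat u$. When only $u_j$ varies, expand $A$ to first order in $x-\II=O(1/N)$. This shows that the first two derivatives of $A_j$ at $\hat u_j$ agree, up to $O(N^{-1}+|\beta_j^*-\hat\beta_j|)$, with those of $\log(\psi^{k_a+2}\varpi_j)$, where
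\[
\varpi_j(\beta,\psi)=\pi_j(\rho\beta,\psi)\exp\{(\hat\beta_j-\beta)^\top\Lambda\beta/\psi\}.
\]
The likelihood equation is $n\nabla l_j(\hat u_j)=-\nabla_j\tilde\Delta(\hat u)$. With \eqref{euclid} and the strong concavity of $l_j$, it gives
\[
\sum_j|\beta_j^*-\hat\beta_j|\le C\sqrt N\,|\nabla\tilde\Delta(\hat u)|/n\le CN\ve^2.
\]
We may therefore replace each $A_j$ by $\log(\psi^{k_a+2}\varpi_j)$.

Now $\psi^{k_a+2}\dd u_j=\dd\beta\,\dd\psi$, and $e^{n\hat l_j}$ is proportional to a normal--inverse gamma density in $(\beta,\psi)$. Under this density, $\beta\mid\psi\sim N(\hat\beta_j,\psi s^{-1}/n)$, and $\psi$ has shape $(n-k_a-2)/2$ and scale $n\hat\psi_j/2$. Up to $O(n^{-2})$, the mean of $\psi-\hat\psi_j$ is $(k_a+4)\hat\psi_j/n$ and its second moment is $2\hat\psi_j^2/n$.

In Stirling's series for the log gamma function at $n/2+y$, the coefficient of $1/n$ is $y^2-y+1/6$. For $y=-(k_a+2)/2$ this equals $\kappa_a$. The required coefficient is thus
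\[
\kappa_a+\frac1{\varpi_j}\Bigl\{(k_a+4)\psi\partial_\psi\varpi_j+\psi^2\partial_\psi^2\varpi_j+\frac\psi2\tr(s^{-1}\partial_\beta^2\varpi_j)\Bigr\}\Big|_{(\hat\beta_j,\hat\psi_j)}.
\]
The exponential factor in $\varpi_j$ does not affect the $\psi$ derivatives at $\beta=\hat\beta_j$. Its contribution to the last term is
\[
-(\rho^\top\partial_\lambda\log\pi_j)^\top s^{-1}\Lambda\hat\beta_j-\tr(s^{-1}\Lambda)+\frac{\hat\beta_j^\top\Lambda^\top s^{-1}\Lambda\hat\beta_j}{2\hat\psi_j}.
\]
Summed over the panel, this is $-\frac12\tr\{(M^\circ)^{-1}B^{\circ\top}s^{-1}B^\circ\}$. Finally, with $r=\rho\hat\rho^{-1}$,
\[
\hat M_a=\hat\rho M^\circ\hat\rho^\top,\qquad B^\circ=\hat\rho^\top B_a(r)(\hat\rho^\top)^{-1},\qquad\hat\rho^\top\hat s_a\hat\rho=\ip{\bar Z_a}{\bar Z_a}=s+O(\ve^2),
\]
where the last equality uses $\ip{F_a}{P_a}=0$. Substituting these relations gives $\mathcal C_n(r)$, with error $O(N\ve^2)$.
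\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T1}}]
By Lemma \ref{L3} we may restrict \eqref{Z} to $\Phi\times U$. For $\vp\in\Phi$ put $z=|\vp-\hat\vp|$, and define $E$ by
\begin{equation}\label{split}
\KK(\vp,u)=\KK(\hat\vp,u)+n\{G(\vp,\hat u)-G(\hat\vp,\hat u)\}+E(u).
\end{equation}
Then $E(\hat u)=0$, and $E\in\cS(n\ve z)$ by \eqref{sizes}. Apply Lemmas \ref{L4} and \ref{L5} for each $\vp$, and note that $n\ve^2/N=n/N^2+1/N$. With $r=\rho\hat\rho^{-1}$ we get
\begin{equation}\label{almost}
\begin{split}
\cZ_n={}&(2\pi)^{(q-d-k')/2}\,\cJ(\hat\vp,\hat u)\det\{-\nabla_u^2\KK(\hat\vp,\hat u)\}^{-1/2}\\
&\times\int_\Phi e^{\KK(\vp,\hat u)}\pi(\gamma,r\cdot\hat\tau)\prod_a|\det r_a|^{N_a-k_a}\,e^{\mathcal C_n(r)/n+o(1)+O(nz^2/N^2)}\dd\vp.
\end{split}
\end{equation}
Here $\KK(\vp,\hat u)=\HH_n(\gamma,r\cdot\hat\tau)$.

By \eqref{quad}, the integrand divided by its value at $\hat\vp$ is at most $e^{CN-cnz^2}$, with or without the error terms. It is at least $e^{-CN}$ when $nz^2\le1$. So the region $nz^2>N^{3/2}$ is negligible. On its complement $nz^2/N^2\to0$, and hence the error terms can be dropped.

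We now check that a fixed $R$ suffices in \eqref{sharp}. By \eqref{tail} there is $R_0$, depending only on the constants in [A] and [B], such that the left side of \eqref{tail} at $\hat u$ is smaller for every $r\notin\cG_{R_0}$ than for $r=\II$. On $\Phi$ we have $\mathcal C_n/n=O(N/n)=o(n)$. Relative to the value of the integrand at $\hat\vp$, the part $r\notin\cG_{R_0}$ of the integral is thus at most $e^{-cn+o(n)}$. The ball $z\le(n+N)^{-1}$ contributes at least $e^{-o(n)}$. Hence the domain may be replaced by $\{r\in\cG_R\}$ for any fixed $R\ge R_0$.

The change of variables $\rho\mapsto r$ is linear. The integral in \eqref{almost} therefore equals $(1+o(1))\pi_n^\sharp\int_\Phi e^{\KK(\vp,\hat u)}\dd\vp$. By the Laplace method in fixed dimension,
\[
\int_\Phi e^{\KK(\vp,\hat u)}\dd\vp=(1+o(1))\,e^{\HH_n(\hat\theta)}(2\pi)^{(d+k')/2}\det(n\mathbf I)^{-1/2}.
\]

It remains to identify the determinant. By \eqref{sizes}, $|\partial_\vp\nabla_u\KK|_{\rm op}\le Cn\ve/\sqrt N$. By \eqref{concave}, the Schur complement of the $u$ block in $-\nabla^2\KK(\hat\vp,\hat u)$ is therefore $n(\mathbf I+o(1))$, and the whole matrix is positive definite. At a critical point, Hessians transform by congruence under a change of variables. Since $\KK=\HH_n-|w|^2/2$, it follows that $-\partial_\theta^2\HH_n(\hat\theta)>0$ and
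\begin{equation}\label{det}
\log\det\{-\partial_\theta^2\HH_n(\hat\theta)\}=\log\det\{-\nabla_u^2\KK(\hat\vp,\hat u)\}+\log\det(n\mathbf I)-2\log\cJ(\hat\vp,\hat u)+o(1).
\end{equation}
Inserting the last two displays in \eqref{almost} proves the theorem.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T2}}]
Theorem \ref{T1} gives $\mathcal E_n=\log\{\pi_n^\sharp/\pi(\hat\theta)\}+o(1)$. Lemma \ref{L3} shows that $\hat\tau$ is consistent uniformly in $j$, so $\hat B=B_0+o(N)$. Put
\[
\mathfrak a(r)=\sum_j\log\frac{\pi_j(r\hat\lambda_j,\hat\psi_j)}{\pi_j(\hat\lambda_j,\hat\psi_j)}+\sum_a(N_a-k_a)\log|\det r_a|.
\]
Then $\mathfrak a(\II)=0$ and $\nabla\mathfrak a(\II)=\hat B+O(1)$. On $\cG_R$, both $\mathfrak a$ and $\nabla^2\mathfrak a$ are $O(N)$. Write $\xi=(\gamma-\hat\gamma,r-\II)$.

(i) Here $\mathcal C_n/n\to0$. By \eqref{quad} and $N=o(n)$, both integrals in \eqref{sharp} may be restricted to any fixed neighbourhood of $\xi=0$. Given $\iota\in(0,1)$, choose the neighbourhood so that the logarithm of the numerator's integrand, relative to its value at $\xi=0$, lies between
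\[
\nabla\mathfrak a(\II)^\top(r-\II)-(1\pm\iota)\frac n2\xi^\top\mathbf I\xi\mp\iota.
\]
These two quadratics have their maxima at distance $O(N/n)=o(1)$ from zero. Gaussian integration therefore places $\mathcal E_n$ between $(1\pm\iota)^{-1}\hat B^\top\mathbf V\hat B/(2n)\mp C\iota+o(1)$. Let $\iota\to0$.

(ii) The bound $\mathcal E_n\le CN$ is immediate. For the lower bound, restrict the numerator to the ball of radius $1/N$ about $\xi=(0,t\hat B/|\hat B|)$, where $t>0$ is small and fixed. By \eqref{quad},
\[
\mathcal E_n\ge t|\hat B|-C(n+N)t^2-o(N).
\]
Since $|\hat B|\ge cN$ and $n\le CN$, this is at least $c'N$ for small $t$.

For the last assertion, suppose $N^2/n\not\to0$. Take a subsequence on which $N^2/n\ge c$ and $N/n$ converges in $[0,\infty]$. Apply (i), with $\mathbf V>0$, if the limit is zero, and (ii) otherwise.
\end{proof}

For model selection we need to know that the core is estimated, to first order, as if the factors were observed up to the action of $\cG$.

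\begin{lemma}\label{L6}
Under [A] and [C], $S(\hat u)-\Upsilon(\hat u)=S_0+o(n^{-1/2})$, and
\begin{equation}\label{linear}
\hat\vp-\vp_0=\mathbf I^{-1}\partial_\vp g(\Omega(\vp),S_0)|_{\vp=\vp_0}+o(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Evaluate everything at $\hat u$, where $L=M=\bar M$. Put $\tilde P_a=\sum_{j\in J_a}e_j\hat b_j^\top$, so that $P_a=\tilde P_a-F_as_a^{-1}\ip{F_a}{\tilde P_a}$. We have $\max_j|\hat b_j-\lambda_{j,0}/\psi_{j,0}|\to0$. The two parts of Lemma \ref{L1}(iii) and the Cauchy--Schwarz inequality then give $N^{-1}\ip\Xi{\tilde P_a}=o(n^{-1/2})$. For the first claim it thus suffices to prove
\begin{equation}\label{PP}
N^{-2}\bigl\{\ip{\tilde P_a}{\tilde P_{a'}}-1_{\{a=a'\}}M_a\bigr\}=o(n^{-1/2}).
\end{equation}
The left side is $O(\ve^2)$, which is enough if $N\ge n^{2/3}$.

Suppose $N<n^{2/3}$, and let $\theta_0$ be the true parameter. By Lemma \ref{L1}(ii),
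\[
\HH_n(\hat\theta)-\HH_n(\theta_0)\le n\{g(Q,Q)-g(\Sigma_0,Q)\}\le CN^2.
\]
In \eqref{split} we have $|E(u)|\le Cn\ve|\vp-\hat\vp|\,|u-\hat u|/\sqrt N$. Together with \eqref{quad} and \eqref{concave}, this gives $\HH_n(\hat\theta)-\KK(\vp,u)\ge cn|u-\hat u|^2$ on $\Phi\times U$. The point corresponding to $(\theta_0,0)$ lies in this set, because $x(u^{\theta_0})\to\II$. Hence $\sum_j(\hat\psi_j-\psi_{j,0})^2\le CN^2/n$.

Since $M_a=\sum\hat\psi_j\hat b_j\hat b_j^\top$, Lemma \ref{L1}(ii) bounds the braces in \eqref{PP} by
\[
CN\sqrt{N/n}+C\sum_j|\hat\psi_j-\psi_{j,0}|\le CN^{3/2}n^{-1/2}.
\]
This proves \eqref{PP}.

The score $\partial_\vp G(\vp_0,\hat u)$ is linear in $S-\Upsilon-\Omega_0$, with coefficients that are continuous in $\Upsilon$, and $\Upsilon\to0$. Expanding $\partial_\vp G(\hat\vp,\hat u)=0$ about $\vp_0$ gives \eqref{linear}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T3}}]
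In \eqref{K}, only $\Omega(\vp)$ depends on the model. Evaluate $\KK_{m^*}$ at $(\vp_{m^*,0},\hat u_m)$. With $S$ and $\Upsilon$ taken at $\hat u_m$, this gives
\[
\HH_{m,n}(\hat\theta_m)-\HH_{m^*,n}(\hat\theta_{m^*})\le n\{g(\Omega_m(\hat\vp_m)+\Upsilon,S)-g(\Omega_0+\Upsilon,S)\}.
\]
If $m\in\mathfrak M$, the right side is at most $n\{g(S,S)-g(\Omega_0+\Upsilon,S)\}$, which is $O(1)$ by Lemma \ref{L6}. The penalties differ by $(d_m-d_{m^*})\log n\to\infty$.

If $m\notin\mathfrak M$, Lemma \ref{L3} and \eqref{onU1} show that $\hat\vp_m$ stays in a compact set, $S\to\Omega_0$ and $\Upsilon\to0$. Since $g(\cdot,\Omega_0)$ is maximal only at $\Omega_0$, the right side is at most $-cn$. The penalties differ by $O(\log n)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T4}}]
Exchanging the two models in the preceding proof shows that their maximized quasi-log likelihoods differ by $O(1)$.

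By \eqref{linear}, $\Omega_m(\hat\vp_m)-\Omega_{m^*}(\hat\vp_{m^*})=O(n^{-1/2})$. As in \eqref{sizes}, it follows that $\KK_m(\hat\vp_m,\cdot)-\KK_{m^*}(\hat\vp_{m^*},\cdot)$ is a constant plus an element of $\cS(\ve\sqrt n)$. By \eqref{euclid} and \eqref{concave},
\begin{equation}\label{close}
|\hat u_m-\hat u_{m^*}|\le\frac{C\ve}{\sqrt{nN}},\qquad\sum_j|\hat u_{m,j}-\hat u_{m^*,j}|\le\frac{C\ve}{\sqrt n}.
\end{equation}
Since $|\nabla_u^3\KK|_{\rm op}\le Cn$, the matrices $-n^{-1}\nabla_u^2\KK$ of the two models at their maxima differ by $O(\ve/\sqrt{nN})$ in operator norm. Their log determinants therefore differ by $O(\ve\sqrt{N/n})=o(1)$.

By \eqref{close}, the factors of $\cJ$ that do not involve $\rho$ have ratio tending to one. Thus \eqref{det} gives the expansion in (ii), with
\[
\zeta_n=\sqrt n\sum_a\frac{N_a}N\log\frac{\det\hat\rho_{m,a}}{\det\hat\rho_{m^*,a}}=O(1).
\]
This step does not use the convergence of $N_a/N$.

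Let $H$ be the derivative of the embedding of $(\gamma,r)$ from Model $m^*$ into Model $m$. It is the identity on $r$, and $\mathbf I_{m^*}=H^\top\mathbf I_mH$. Put $\mathbf s_n=\sqrt n\,\partial_\vp g(\Omega_m(\vp),S_0)|_{\vp=\vp_{m,0}}$. By Lemma \ref{L1}(iv) and the central limit theorem, $\mathbf s_n\to N(0,\mathbf I_m)$ in distribution. By \eqref{linear}, $\sqrt n(\hat\rho_m-\hat\rho_{m^*})$ is the $r$ component of
\[
(\mathbf I_m^{-1}-H\mathbf I_{m^*}^{-1}H^\top)\mathbf s_n+o_p(1).
\]
As in Hausman's variance identity \cite{Haus}, this vector has limiting covariance $\mathbf I_m^{-1}-H\mathbf I_{m^*}^{-1}H^\top$, whose $(r,r)$ block is $\mathbf D$. Hence $\mathbf D\ge0$. Under the assumption of (ii), the delta method gives $\zeta_n\to N(0,\sigma^2)$ in distribution. Dividing the expansion by $\log n$, or by $N/\sqrt n$ if $\varkappa=\infty$, gives the limiting selection probability.

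For (i), \eqref{linear} and \eqref{close} show that the two values of $\log\pi(\hat\theta)$ differ by $O(1+N/\sqrt n)$. Therefore
\[
2\log\frac{\cZ_{m,n}}{\cZ_{m^*,n}}=-\nu\log n+2(\mathcal E_{m,n}-\mathcal E_{m^*,n})+O_p(1+N/\sqrt n).
\]
Apply Theorem \ref{T2}(i), and note that $1+N/\sqrt n=o(N^2/n+\log n)$. This gives the expansion, and the threshold follows from the sign of its leading terms.
\end{proof}

\end{document}
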